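# A short consistency proof for robust estimators of functional common principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bali and Boente proved the strong consistency of penalized projection-pursuit estimators of the principal directions shared by several populations of functional data. We give a short, self-contained proof of their result. A dimension count produces a feasible direction in the span of the true ones, where roughness is automatically bounded, and one comparison with this direction yields every conclusion. The same argument covers the first and the later directions, both penalizations, and both continuous and logarithmic scores. It also removes an eigenvalue condition imposed for the logarithm and leads to a necessary and sufficient form of the smoothness assumption.

**Key Words:** Functional common principal component model; Penalization; Projection-pursuit; Robust estimation; Strong consistency

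**AMS Subject Classification:** 62G35, 62H25, 62G20

## 1 Introduction

Under the common principal components model of Flury (1984), $k$ populations have the same principal axes, although their dispersion along those axes may differ. Boente *et al.* (2006) estimated the axes robustly by maximizing a weighted sum of transformed scales of the projected data. Bali and Boente (2017) carried this proposal to observations in a Hilbert space, allowing a roughness penalty in the criterion and in the norm. Their main result is strong consistency. It is stated as their Theorem 4.1 for score functions continuous on $[0,\infty)$, and as their Theorem 4.2 for the logarithm.

For one population and the variance criterion, consistency goes back to Pezzulli and Silverman (1993) when the criterion is penalized, and to Silverman (1996) when the norm is. Qi and Zhao (2011) and Lakraj and Ruymgaart (2017) studied the latter estimators by operator methods, which rely on the criterion being a quadratic form. Robust scales lack this structure. They were treated, for one population, by Bali *et al.* (2011), whose proof is the model for that of Bali and Boente (2017). These two papers are the closest to ours, and we know of no other proof for penalized estimators based on a general scale.

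Bali and Boente compare the $m$th estimator with the projection of the true direction onto the orthogonal complement of the previous estimators. This projection is random and is taken in an inner product that changes with the sample size. They show that it converges uniformly, and they control the roughness of the projected direction by the arguments of Pezzulli and Silverman. Separate steps then handle the maximal value, each penalty and the maximizer. The scheme is run for the first direction, for the later ones, and again for the logarithm.

Our aim is to give a proof that needs no projections. The $m$th estimator is subject to $m-1$ linear constraints, so some unit vector in the span of the first $m$ true directions satisfies them all. This is the dimension count of the classical Courant–Fischer theorem (see Horn and Johnson, 2013, Section 4.2), and it does not require a quadratic criterion. Since the span is fixed and finite-dimensional, the penalties of this vector vanish in the limit, however rough the previous estimators are. We then identify the limit of the maximizer first, and read off the other conclusions from it.

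The remaining ideas are known. Identifying a weak limit through rescaling and uniqueness is the idea of Lemma 4.1 in Bali and Boente (2017), which extends Lemma 4.1 in Bali *et al.* (2011). Comparison with a convergent sequence of feasible points is standard for problems with varying constraints; see Mosco (1969), Cox (2022) and, for successive orthogonal directions, Hallin *et al.* (2026). We invoke no result from these papers. The only tool beyond linear algebra and elementary analysis is that every sequence in the closed unit ball of a Hilbert space has a subsequence converging weakly to a point of that ball.

Sections 2 and 3 define the functionals and the estimators. The results are stated in Section 4 and discussed in Section 5. Appendix A contains three elementary lemmas, and Appendix B the proofs of the theorems.

## 2 Preliminaries

Let $\mathcal H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\rightharpoonup$ for weak convergence. For $X\sim P$, let $P[\alpha]$ be the law of $\langle\alpha,X\rangle$. Fix a scale functional $\sigma_{\mathrm R}$ with values in $[0,\infty)$. We use only its equivariance,
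$$\sigma_{\mathrm R}(P[t\alpha])=|t|\,\sigma_{\mathrm R}(P[\alpha]),\qquad t\in\mathbb R. \tag{1}$$

Take probability measures $P_1,\dots,P_k$ on $\mathcal H$, weights $\tau_i>0$ adding up to one, and a score function $f$. Put
$$\sigma_i(\alpha)=\sigma_{\mathrm R}(P_i[\alpha]),\qquad \varsigma_f(\alpha)=\sum_{i=1}^k\tau_i f\big(\sigma_i^2(\alpha)\big).$$
The common directions and the principal values are defined recursively by
$$\phi_m\in\operatorname*{argmax}_{\|\alpha\|=1,\ \alpha\perp\mathcal L_{m-1}}\varsigma_f(\alpha),\qquad \lambda_{i,m}=\sigma_i^2(\phi_m), \tag{2}$$
where $\mathcal L_0=\{0\}$ and $\mathcal L_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$.

## 3 The estimators

Let $P_{i,n_i}$, $1\le i\le k$, be random probability measures, for instance empirical ones. All limits are taken as $N=\sum_i n_i\to\infty$. Given random weights $\widehat\tau_i$, put
$$\sigma_{i,n_i}(\alpha)=\sigma_{\mathrm R}(P_{i,n_i}[\alpha]),\qquad \varsigma_N(\alpha)=\sum_{i=1}^k\widehat\tau_i f\big(\sigma_{i,n_i}^2(\alpha)\big).$$

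Roughness is measured through a linear map $D:\mathcal H_{\mathrm S}\to\mathcal H$ on a linear subspace $\mathcal H_{\mathrm S}\subset\mathcal H$. Set $\Psi(\alpha)=\|D\alpha\|^2$ on $\mathcal H_{\mathrm S}$ and $\Psi(\alpha)=\infty$ elsewhere, with the convention $0\cdot\infty=0$. Let $\nu=\nu_N\ge0$ and $\rho=\rho_N\ge0$ be random smoothing parameters, and define
$$\|\alpha\|_\nu^2=\|\alpha\|^2+\nu\Psi(\alpha).$$
If $\nu>0$, this norm comes from the inner product $\langle\alpha,\beta\rangle_\nu=\langle\alpha,\beta\rangle+\nu\langle D\alpha,D\beta\rangle$ on $\mathcal H_{\mathrm S}$. If $\nu=0$, then $\langle\cdot,\cdot\rangle_\nu$ means the original inner product on all of $\mathcal H$.

The estimators are
$$\widehat\phi_m\in\operatorname*{argmax}_{\alpha\in\widehat{\mathcal B}_m}\{\varsigma_N(\alpha)-\rho\Psi(\alpha)\},\qquad \widehat\lambda_{i,m}=\sigma_{i,n_i}^2(\widehat\phi_m), \tag{3}$$
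where
$$\widehat{\mathcal B}_m=\{\alpha:\ \|\alpha\|_\nu=1,\ \langle\alpha,\widehat\phi_j\rangle_\nu=0\ \text{ for } 1\le j<m\}.$$
Every element of $\widehat{\mathcal B}_m$ satisfies $\|\alpha\|\le1$. As in Bali and Boente (2017), the maximizers in (3) are taken to exist, and any choice among them is allowed.

## 4 Consistency

Fix $q\ge1$. We work under the following assumptions.

**C0.** For $1\le m\le q$, the maximizer in (2) exists and is unique up to sign.

**C1.** If $\alpha_n\rightharpoonup\alpha$, then $\sigma_i(\alpha_n)\to\sigma_i(\alpha)$ for every $i$.

**C2.** The function $f:[0,\infty)\to[-\infty,\infty)$ is continuous and strictly increasing.

**C3.** For every $i$, $\ \sup_{\|\alpha\|=1}|\sigma_{i,n_i}^2(\alpha)-\sigma_i^2(\alpha)|\xrightarrow{a.s.}0$.

**C4.** $\widehat\tau_i\xrightarrow{a.s.}\tau_i$ for every $i$, $\ \nu_N\xrightarrow{a.s.}0$ and $\rho_N\xrightarrow{a.s.}0$.

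**S.** Either $\phi_1,\dots,\phi_q\in\mathcal H_{\mathrm S}$ or, almost surely, $\nu_N=\rho_N=0$ for all large $N$.

**Remark 4.1.** In **C2**, the interval $[-\infty,\infty)$ carries its usual order topology. Thus **C2** admits every real-valued continuous strictly increasing score, and also $f=\log$ with $\log0=-\infty$.

**Theorem 4.1.** *Assume **C0** to **C4** and **S**. Then, almost surely, for all $1\le m\le q$ and $1\le i\le k$:*

*a) $\langle\widehat\phi_m,\phi_m\rangle^2\to1$, and $\|\widehat\phi_m-\phi_m\|\to0$ for a suitable choice of signs;*

*b) $\rho\Psi(\widehat\phi_m)\to0$, $\ \nu\Psi(\widehat\phi_m)\to0$ and $\|\widehat\phi_m\|\to1$;*

*c) $\widehat\lambda_{i,m}\to\lambda_{i,m}$, $\ \varsigma_N(\widehat\phi_m)\to\varsigma_f(\phi_m)$ and $\varsigma_f(\widehat\phi_m)\to\varsigma_f(\phi_m)$.*

This contains parts a) to d) of both Theorems 4.1 and 4.2 of Bali and Boente (2017). For $f=\log$ they also require $\lambda_{i,1}>\dots>\lambda_{i,q+1}$ in every population, which is not needed here. For example, take the standard deviation, $q=2$, and two populations in $\mathbb R^3$ with covariance matrices $\operatorname{diag}(3,2,1)$ and the identity. Then **C0** holds but that ordering fails.

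Assumption **S** is their condition iv) as it is used in their proofs: the true directions are smooth unless the estimators are eventually unpenalized. Their wording does not address parameters that are zero infinitely often and positive infinitely often. The following complement determines exactly what is needed, for those sequences as for all others.

**Theorem 4.2.** *Assume **C0** to **C4**. The conclusion of Theorem 4.1 holds if and only if **S** holds with $\mathcal H_{\mathrm S}$ replaced by its closure $\overline{\mathcal H}_{\mathrm S}$ in $\mathcal H$.*

In particular, no smoothness of the true directions is required when $\mathcal H_{\mathrm S}$ is dense. This is the case for the usual penalty $\Psi(\alpha)=\int_{\mathcal I}(\alpha'')^2$ on $L^2(\mathcal I)$, with $\mathcal I$ an interval.

## 5 Concluding Remarks

Three features make the proof short. First, the dimension count replaces both the convergence of random projections and the roughness estimates for projected directions, so the induction carries no information about penalties. Second, the maximizer in (2) is unique over the ball and not just the sphere, so one weak limit identifies the direction and its norm together. Third, the criterion is evaluated only along weakly convergent sequences. Its uniform convergence, which may fail for the logarithm, is never needed.

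The proof does not use closability of the penalty. It also applies to feasible directions that come within $o(1)$ of the supremum in (3), since this only adds an $o(1)$ term to (B.4) below.

## A Appendix A: Preliminary results

In both appendices we assume **C0** to **C4** and fix an outcome at which all the almost sure hypotheses hold, so the arguments are deterministic. Discarding finitely many $N$, we may suppose that all $\widehat\tau_i$ are positive. Throughout, $1\le m\le q$.

**Lemma A.1.** *If $\|\alpha_N\|\le1$ and $\alpha_N\rightharpoonup\alpha$, then $\sigma^2_{i,n_i}(\alpha_N)\to\sigma_i^2(\alpha)$, and both $\varsigma_N(\alpha_N)$ and $\varsigma_f(\alpha_N)$ tend to $\varsigma_f(\alpha)$. The same holds along subsequences.*

*Proof.* By (1) and **C3**, $\sigma^2_{i,n_i}(\alpha_N)-\sigma_i^2(\alpha_N)\to0$. By **C1**, $\sigma_i^2(\alpha_N)\to\sigma_i^2(\alpha)$. The rest follows from **C4**, since $(\mathbf t,\mathbf x)\mapsto\sum_i t_if(x_i)$ is continuous from $(0,\infty)^k\times[0,\infty)^k$ to $[-\infty,\infty)$. □

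**Lemma A.2.** *Let $\dim\mathcal H>m$. If $\gamma\perp\mathcal L_{m-1}$, $\|\gamma\|\le1$ and $\gamma\ne\pm\phi_m$, then $\varsigma_f(\gamma)<\varsigma_f(\phi_m)$. In particular, $\varsigma_f(\phi_m)$ is finite.*

*Proof.* Write $\gamma=tu$ with $0\le t\le1$ and $u\perp\mathcal L_{m-1}$ a unit vector. When $\gamma=0$, choose $u\neq\pm\phi_m$, as $\dim\mathcal H>m$ allows.

If $u\ne\pm\phi_m$, then $\varsigma_f(\gamma)\le\varsigma_f(u)<\varsigma_f(\phi_m)$ by (1), **C2** and **C0**. The case $\gamma=0$ reads $f(0)<\sum_i\tau_if(\lambda_{i,m})$, so this sum is finite and some $\lambda_{i,m}$ is positive.

If $u=\pm\phi_m$, then $t<1$, and therefore $\varsigma_f(\gamma)=\sum_i\tau_if(t^2\lambda_{i,m})<\sum_i\tau_if(\lambda_{i,m})=\varsigma_f(\phi_m)$. □

The last lemma is a form of Bessel's inequality.

**Lemma A.3.** *If $\alpha\in\widehat{\mathcal B}_m$ and $j<m$, then $\langle\alpha,\phi_j\rangle^2+\langle\widehat\phi_j,\phi_j\rangle^2\le1$.*

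*Proof.* Call the two inner products $a$ and $b$. Since $\alpha$ and $\widehat\phi_j$ are orthonormal for $\langle\cdot,\cdot\rangle_\nu$,
$$a^2+b^2=\langle a\alpha+b\widehat\phi_j,\phi_j\rangle\le\|a\alpha+b\widehat\phi_j\|\le\|a\alpha+b\widehat\phi_j\|_\nu=\sqrt{a^2+b^2}.\qquad\square$$

## B Appendix B: Proofs

**Proof of Theorem 4.1.** We use induction on $m$. Suppose that $\langle\widehat\phi_j,\phi_j\rangle^2\to1$ for all $j<m$, which is vacuous for $m=1$. By Lemma A.3,
$$\sup_{\alpha\in\widehat{\mathcal B}_m}|\langle\alpha,\phi_j\rangle|\to0,\qquad j<m. \tag{B.1}$$

*(i) A feasible direction close to $\phi_m$.* By **S**, $\langle\cdot,\cdot\rangle_\nu$ is defined on $\mathcal L_m$ for large $N$. The $m-1$ linear equations $\langle\beta,\widehat\phi_j\rangle_\nu=0$, $j<m$, have a nonzero solution in this $m$-dimensional space. Normalizing it shows that $\mathcal L_m\cap\widehat{\mathcal B}_m$ is nonempty. Let $\beta_N$ be any of its elements, with the sign chosen so that $\langle\beta_N,\phi_m\rangle\ge0$.

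A quadratic form is bounded on the unit ball of a finite-dimensional space, so **S** and **C4** give $(\nu+\rho)\Psi(\beta_N)\to0$. Hence $\|\beta_N\|^2=1-\nu\Psi(\beta_N)\to1$. By (B.1), the first $m-1$ coordinates of $\beta_N$ in the orthonormal basis $\phi_1,\dots,\phi_m$ tend to zero, so the last one tends to one. Thus
$$\beta_N\in\widehat{\mathcal B}_m,\qquad\|\beta_N-\phi_m\|\to0,\qquad\rho\Psi(\beta_N)\to0. \tag{B.2}$$

*(ii) The comparison.* We claim that
$$\langle\widehat\phi_m,\phi_m\rangle^2\to1\qquad\text{and}\qquad\rho\Psi(\widehat\phi_m)\to0. \tag{B.3}$$
If $\dim\mathcal H=m$, then $\mathcal L_m=\mathcal H$. We may then take $\beta_N=\pm\widehat\phi_m$ in (i), and (B.2) proves the claim.

Let $\dim\mathcal H>m$. By (3), (B.2) and Lemma A.1,
$$\varsigma_N(\widehat\phi_m)\ \ge\ \varsigma_N(\widehat\phi_m)-\rho\Psi(\widehat\phi_m)\ \ge\ \varsigma_N(\beta_N)-\rho\Psi(\beta_N)\ \longrightarrow\ \varsigma_f(\phi_m). \tag{B.4}$$
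Every subsequence has a further subsequence along which $\widehat\phi_m\rightharpoonup\gamma$, with $\|\gamma\|\le1$. By (B.1), $\gamma\perp\mathcal L_{m-1}$. By Lemma A.1, the left end of (B.4) tends to $\varsigma_f(\gamma)$, so $\varsigma_f(\gamma)\ge\varsigma_f(\phi_m)$. Lemma A.2 now forces $\gamma=\pm\phi_m$. Both ends of (B.4) then have the same finite limit, so $\rho\Psi(\widehat\phi_m)\to0$. This proves (B.3) along the further subsequence, and hence along the whole sequence.

*(iii) The remaining limits.* From (B.3) and
$$\langle\widehat\phi_m,\phi_m\rangle^2\le\|\widehat\phi_m\|^2=1-\nu\Psi(\widehat\phi_m)\le1$$
we obtain b). Choosing signs so that $\langle\widehat\phi_m,\phi_m\rangle\ge0$, we have $\|\widehat\phi_m-\phi_m\|^2\le2-2\langle\widehat\phi_m,\phi_m\rangle\to0$, which gives a). The quantities in c) do not depend on signs, so c) follows from Lemma A.1. □

**Proof of Theorem 4.2.** *Necessity.* Suppose that the conclusion holds and that, with positive probability, $\nu_N+\rho_N>0$ infinitely often. Take such an outcome at which a) and b) hold. By b), $\widehat\phi_m\in\mathcal H_{\mathrm S}$ for infinitely many $N$. By a), $\phi_m\in\overline{\mathcal H}_{\mathrm S}$ for every $m\le q$.

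*Sufficiency.* Finite-dimensional subspaces are closed, so by Theorem 4.1 we may assume that $\dim\mathcal H=\infty$ and $\phi_1,\dots,\phi_q\in\overline{\mathcal H}_{\mathrm S}$. In infinite dimension, the preceding proof uses **S** only to derive (B.2) from (B.1). We repeat that step with smooth approximations of the $\phi_j$.

Put $\epsilon_N=\nu_N+\rho_N$. For $j\le m$ and every $u\in\mathcal H_{\mathrm S}$,
$$\limsup_N\ \inf_{v\in\mathcal H_{\mathrm S}}\big\{\|v-\phi_j\|+\sqrt{\epsilon_N}\,\|Dv\|\big\}\le\|u-\phi_j\|.$$
The right side can be made arbitrarily small. Hence there are $u_{j,N}\in\mathcal H_{\mathrm S}$ with $\|u_{j,N}-\phi_j\|\to0$ and $\sqrt{\epsilon_N}\,\|Du_{j,N}\|\to0$.

The dimension count gives a unit vector $(c_{1,N},\dots,c_{m,N})\in\mathbb R^m$, with $c_{m,N}\ge0$, such that $w_N=\sum_{j\le m}c_{j,N}u_{j,N}$ satisfies $\langle w_N,\widehat\phi_j\rangle_\nu=0$ for $j<m$. By the triangle inequality,
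$$\Big\|w_N-\sum_{j\le m}c_{j,N}\phi_j\Big\|\to0\qquad\text{and}\qquad\epsilon_N\Psi(w_N)\to0.$$
Thus $\|w_N\|_\nu\to1$, and $\beta_N=w_N/\|w_N\|_\nu$ belongs to $\widehat{\mathcal B}_m$ for large $N$. By (B.1), $c_{j,N}\to0$ for $j<m$. Therefore $c_{m,N}\to1$, and (B.2) follows. □
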